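# Revisiting Memory in Linear Bandits: Achieving the Optimal Regret–Space Trade-off via Dyadic Arm Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandit algorithms usually carry a $d\times d$ covariance matrix between rounds, and matrix sketching tries to carry less. How much memory a given regret guarantee requires has remained open. In this paper, we determine this trade-off up to logarithmic factors, against an adversary that chooses each decision set after seeing the entire past. Suppose there are $K\ge d^2$ arms and $T\ge d^2$ rounds, both polynomial in $d$. With $S$ bits, the minimax regret is $\sqrt d\,T^{3/4}$ for $d\lesssim S\le d^{2-\delta}$ and $d\sqrt T$ for $d^2\lesssim S\le K$. It then falls as $d\sqrt T\,(K/S)^{1/4}$, reaching the unconstrained optimum $d^{3/4}\sqrt T$ at $S=Kd$. Thus even the full covariance matrix is too small a summary: optimal regret requires as much memory as an entire decision set. The upper bound comes from Dyadic Arm Sketching, which keeps a multi-scale sample of offered arms and tests them against later rewards. The lower bounds place no restriction on what is stored or how it is computed.

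## 1 Introduction

The stochastic linear bandit is a basic model of sequential decisions with features. In round $t$, the learner picks an arm $x_t$ from a finite set $\mathcal X_t\subset\mathbb R^d$ and observes a noisy reward with mean $\langle x_t,\theta_\star\rangle$. The OFUL algorithm (Abbasi-Yadkori et al., 2011) has regret $\tilde O(d\sqrt T)$ however the sets are chosen. It stores a covariance matrix with $d^2$ entries.

A line of work reduces this cost by sketching. Yu et al. (2017) project the arms to a lower dimension. Kuzborskij et al. (2019) and Chen et al. (2020) use Frequent Directions sketches with $l<d$ rows, at a price that depends on the spectral tail. Wen et al. (2026) observe that this price can make the regret bound linear in $T$. Their Dyadic Block Sketching restores $\sqrt T$ regret by letting the sketch grow, in the worst case back to $d$ rows. They close by asking for the least complexity that a given regret guarantee requires.

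**Motivation.** These works take the covariance matrix as the object to approximate and OFUL as the benchmark. However, Jin (2026) showed that with polynomially many arms $K\ge d$, the minimax regret is $\tilde\Theta(d^{3/4}\sqrt T)$, below the guarantee of OFUL. There may therefore be a trade-off on both sides of $d^2$. This leads to our question: *What is the best regret achievable with $S$ bits of memory, over all algorithms?*

**Contributions.** Table 1 gives the answer, which Theorem 5 states formally.

| Memory in bits | Minimax regret | Upper bound | Lower bound |
|---|---|---|---|
| $d\lesssim S\le d^{2-\delta}$ | $\sqrt d\,T^{3/4}$ | gradient descent with inverse gap weighting | this paper |
| $d^2\lesssim S\le K$ | $d\sqrt T$ | OFUL | this paper |
| $K\lesssim S\le Kd$ | $d\sqrt T\,(K/S)^{1/4}$ | this paper | this paper |
| $S\ge Kd$ | $d^{3/4}\sqrt T$ | this paper; Jin (2026) without a memory limit | Jin (2026) |

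*Table 1: The trade-off for $d^2\le K,T\le d^{O(1)}$, up to logarithmic factors.*

- <u>Uncovering the memory cost of optimal regret.</u> We prove that minimax regret requires $\tilde\Omega(Kd)$ bits, which can be an arbitrarily large power of $d$. Below $K$ bits, no algorithm improves on OFUL by more than logarithmic factors.
- <u>Sketching the offered arms.</u> We propose Dyadic Arm Sketching, which matches the lower bound along the whole curve from $K$ to $Kd$ bits.
- <u>Characterizing subquadratic sketches.</u> In the setting of Table 1, a summary of $d^{2-\delta}$ bits is no better in the worst case than a few stored vectors. In particular, the growth of Dyadic Block Sketching to nearly quadratic size cannot be avoided.

**Organization.** Section 2 s the model. Section 3 develops the sketch, and Section 4 applies it to bandits. Section 5 gives the lower bounds and the resulting trade-off, and Section 6 concludes. Further related work and all proofs are in the appendices.

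## 2 Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $\preceq$ for the semidefinite order. We assume $d,K,T\ge2$ and set
$$D=\min\{K,d\},\qquad \iota=\lceil\ln(dKT)\rceil .$$
Tildes hide fixed powers of $\iota$. Mutual information $\mathsf I$, differential entropy $h$ and relative entropy $\mathrm{KL}$ are in nats.

### 2.1 Linear Bandits

The unknown parameter satisfies $\|\theta_\star\|\le1$. Each decision set $\mathcal X_t$ is a list of at most $K$ vectors in the unit ball. The reward is $y_t=\langle x_t,\theta_\star\rangle+\varepsilon_t$, where $\varepsilon_t$ is $1$-subgaussian given the past, $\mathcal X_t$ and $x_t$. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta_\star\rangle .$$

### 2.2 Memory-bounded Linear Bandits

An *$S$-bit learner* carries a state in $\{0,1\}^S$ between rounds. Within round $t$ it may use its state, $t$, $\mathcal X_t$, fresh random bits and unlimited computation. It sees $y_t$ before writing its next state.

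The adversary may choose $\mathcal X_t$ using $\theta_\star$ and the entire past, including the learner's state. In streaming this is called a white-box adversary (Ajtai et al., 2022). For deterministic learners, such as OFUL and its Frequent Directions variants, it coincides with the usual adversary that sees actions and rewards. Theorem 4 treats learners whose state is private.

We write $R^\star(d,K,S,T)$ for the least worst-case expected regret of an $S$-bit learner.

**Current Pitfalls.** Among $K$ random arms, the adversary can hide one that is correlated with the learner's estimation error. Past rewards cannot expose this arm. Later rewards can, but only if the learner still remembers it, and the learner does not know which arm to remember. Theorem 3 turns this into the following statement.

**Observation 1.** *Let $K=d^2\le T\le d^{O(1)}$. A learner that stores only $\tilde O(d^2)$ bits, such as a covariance matrix, has worst-case regret $\tilde\Omega(d\sqrt T)$. A learner that stores only $d^{1-\delta}$ rows at logarithmic precision has worst-case regret $\tilde\Omega(\sqrt d\,T^{3/4})$.*

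## 3 Dyadic Arm Sketching for Constrained Estimation Error

We first solve a streaming estimation problem. In round $t$, the algorithm holds an estimate $\hat\theta_t$. It then receives:

- a list $\mathcal B_t$ of at most $K$ vectors in the unit ball;
- a distribution on the unit ball with second-moment matrix $H_t$;
- a draw $x_t$ from that distribution, with its reward $y_t$.

The goal is for $\hat\theta_t$ to be accurate on every vector of $\mathcal B_t$. With $V_{t-1}$ the matrix $V$ held at the start of the round, we assume for all $b\in\mathcal B_t$ that
$$bb^\top\preceq 3DH_t,\qquad \sum_{b'\in\mathcal B_t}b'b'^\top\preceq 3KH_t,\qquad \|b\|^2_{V_{t-1}^{-1}}\le3\,\mathrm{Tr}(V_{t-1}^{-1}H_t).\tag{1}$$
Section 4 enforces (1) through exploration.

### 3.1 Algorithm Descriptions

**High-Level Ideas.** Rewards that arrive after a vector $b$ was offered give an unbiased check of $\langle b,\theta_\star\rangle$. They do so only along directions covered by later arms, so we split $b$ into a measured part and a residual. The residuals of all past vectors have small total size, and a small sample represents them. Since checks arrive late, the estimate must also be stable at every time scale. We ensure this by pulling it slightly back at the end of each dyadic block.

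**Data Structure.** Assume $T=2^L$, rounding the horizon up if necessary. The *blocks* of level $k\in\{0,\dots,L\}$ are the consecutive intervals of $2^k$ rounds. The sketch holds:

- matrices $V,W$ and an estimate $u$;
- for each level, an *anchor*, which is the value of $(u,W)$ when the current block of that level began;
- *records* $(r^0,r,c)$, each with a level, in which $c$ estimates $\langle r^0-r,\theta_\star\rangle$.

Let $\tau=1/(2L+2)$ and $\beta=C_0\iota$, where $C_0$ is a large constant.

> **Algorithm 1: Dyadic Arm Sketching**
>
> **Input:** step size $\eta$, regularization $\lambda$, switch $\chi\in\{0,1\}$.
>
> Initialize $V=W=\lambda I$ and $u=0$. In round $t$, output $\hat\theta_t=u$, receive the data, and proceed as follows.
>
> 1. Add $\chi H_t$ to $V$ and to $W$. Set $u\leftarrow u+W^{-1}(y_tx_t-H_tu)$.
> 2. For each record, let $v=\eta V^{-1}r$. Set $c\leftarrow c+y_t\langle v,x_t\rangle$ and $r\leftarrow r-H_tv$.
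> 3. Create a level-$0$ record $(b,b,0)$ for each $b\in\mathcal B_t$.
> 4. For each $k$ such that $2^k$ divides $t$, in increasing order, *close* the level-$k$ block:
>    - (a) Project $u$ in the $W$-norm onto the set of $w$ with $\|w\|\le1$ and $|\langle r^0-r,w\rangle-c|\le\beta\eta$ for all level-$k$ records.
>    - (b) For each level-$k$ record, let $p=\|r\|_{V^{-1}}^2/\eta$. Independently with probability $p$, *promote* it to the level-$(k+1)$ record $(r/\sqrt p,r/\sqrt p,0)$. Otherwise delete it.
>    - (c) With $(u^s,W^s)$ the anchor, let $W^e=(1-\tau)W+\tau W^s$. Set $u\leftarrow (W^e)^{-1}\big((1-\tau)Wu+\tau W^su^s\big)$, then $W\leftarrow W^e$.

The algorithm halts, and outputs $0$ thereafter, if a projection set is empty, if $|y_t|>\beta$, or if more than $C_0\iota(Kd/\eta^2+d\iota^2)$ records remain after a round.

### 3.2 Analysis

Let $b_t^\star\in\mathcal B_t$ be any vector selected before $x_t$ is drawn. The selection may depend on $\theta_\star$ and is not shown to the algorithm. Define
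$$\mathrm{Err}=\mathbb E\sum_{t=1}^T\Big(\langle b_t^\star,\hat\theta_t-\theta_\star\rangle^2+\|\hat\theta_t-\theta_\star\|_{H_t}^2\Big).$$

**Theorem 1 (Dyadic Arm Sketching Guarantee).** *Assume (1).*

*(a) With $\chi=1$, $\lambda=2d$ and $\sqrt D\le\eta\le d$, Algorithm 1 uses $\tilde O(d^2+Kd^2/\eta^2)$ bits and has $\mathrm{Err}=\tilde O(\eta d)$.*

*(b) With $\chi=1$, $\lambda=2d$ and Step 3 omitted, it uses $\tilde O(d^2)$ bits and has $\mathrm{Err}=\tilde O(Dd)$.*

*(c) With $\chi=0$, $\lambda=2\sqrt T$ and Step 3 omitted, it uses $\tilde O(d)$ bits and has $\mathrm{Err}=O(D\sqrt T)$.*

Appendix B contains the proof. Part (a) is the new guarantee. Parts (b) and (c) recover the familiar rates of least squares and gradient descent.

## 4 Application to Linear Bandits

**Arm Selection.** We use inverse gap weighting with a reweighted design, following Zhu et al. (2022). Let $\hat x$ maximize $\langle x,\hat\theta_t\rangle$ over $\mathcal X_t$. For a parameter $\alpha>0$, set
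$$w(x)=1+\alpha\langle\hat x-x,\hat\theta_t\rangle,\qquad b(x)=x/\sqrt{w(x)},\qquad \mathcal B_t=(b(x))_{x\in\mathcal X_t}.$$
Let $q$ be the equal mixture of three distributions on $\mathcal X_t$:

- a G-optimal design $q_1$, which satisfies $b(x)b(x)^\top\preceq D\,\mathbb E_{q_1}[bb^\top]$ for all $x$ (Kiefer and Wolfowitz, 1960);
- the uniform distribution;
- a point mass on a maximizer of $\|b(x)\|_{V_{t-1}^{-1}}$.

The learner plays each $x$ with probability $q(x)/w(x)$ and gives the remaining probability to $\hat x$. It passes $\mathcal B_t$, this distribution and $(x_t,y_t)$ to Algorithm 1. We call the resulting algorithm DASLinIGW.

**Theorem 2 (Regret Bound of DASLinIGW).** *With $\alpha$ suitably tuned, the three settings of Theorem 1 give expected regret*
$$\text{(a) }\tilde O\big(\sqrt{\eta dT}\big),\qquad \text{(b) }\tilde O\big(\sqrt{DdT}\big),\qquad \text{(c) }O\big(\sqrt D\,T^{3/4}\big),$$
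*with the memory stated there.*

Appendix C contains the proof.

**Remark 1 (Choice of Parameter).** Taking $\eta=\sqrt D$ gives the minimax rate $\tilde O(D^{1/4}\sqrt{dT})$ of Jin (2026) in $\tilde O(d^2+Kd)$ bits. For $K\le d$, nearly quadratic memory therefore suffices.

## 5 Lower Bounds and the Optimal Trade-off

Fix $A\ge2$ and $\delta\in(0,1)$. In this section $d\le K\le d^A$, $d^2\le T\le d^A$, and $d$ is sufficiently large. Implied constants may depend on $A$ and $\delta$. Define
$$\gamma=\min\Big\{1,\ \max\big\{(K/S)^{1/4},\,d^{-1/4}\big\}\Big\}.$$

**Theorem 3 (Memory Lower Bounds).** *For every $S$,*
$$R^\star(d,K,S,T)=\Omega\big(\gamma\, d\sqrt T/\iota^2\big).$$
*If $S\le d^{2-\delta}$, then also*
$$R^\star(d,K,S,T)=\Omega\big(\gamma\sqrt d\,T^{3/4}/\iota^2\big).$$

Memory linear in $K$ remains necessary when the adversary cannot see the state.

**Theorem 4 (Private Randomness).** *If $S\le K/d^2$, every randomized $S$-bit learner has expected regret $\Omega(d\sqrt T/\iota^2)$ against some adversary that observes only its actions and rewards.*

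Both proofs are in Appendix D. Combining Theorems 2 and 3 gives the main result.

**Theorem 5 (Optimal Regret–Space Trade-off).** *There is an absolute constant $C$ such that*
$$R^\star(d,K,S,T)=\begin{cases}\tilde\Theta\big(\gamma\, d\sqrt T\big) & \text{if } S\ge d^2\iota^C,\\[2pt] \tilde\Theta\big(\sqrt d\,T^{3/4}\big) & \text{if } d\,\iota^C\le S\le\min\{K,d^{2-\delta}\}.\end{cases}$$
*In particular, $\tilde\Theta(Kd)$ bits are necessary and sufficient for regret $\tilde O(d^{3/4}\sqrt T)$.*

## 6 Conclusion

We determined how the regret of linear bandits with many adaptive arms depends on memory. Nearly quadratic memory is the price of $\sqrt T$ regret. Improving further on OFUL requires remembering offered arms, and Dyadic Arm Sketching does so optimally.

Several questions remain. Our bounds do not match for $\min\{K,d^{2-\delta}\}<S<d^2\iota^C$. The lower bounds are stated for polynomial horizons and $K\ge d$. For learners with a private state, Theorems 2 and 4 place the memory needed for minimax regret between $K/d^2$ and $\tilde O(Kd)$, leaving the power of $d$ open.

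## A More Related Works

**Sketch-based Bandits.** The sketching papers of Section 1, and the cluster-based method of Yang et al. (2026), analyze particular sketches. The closest results to ours are Wen et al. (2026), who pose the question, and Jin (2026), who settles the case $S=\infty$. Inverse gap weighting and the rate in Theorem 2(c) go back to Abe and Long (1999), Foster and Rakhlin (2020) and Foster et al. (2020).

**Ingredients of the Sketch.** Step 2 is a form of the decorrelation recursion of Deshpande et al. (2018). Step 4(b) adapts online row sampling and resparsification (Cohen et al., 2016; Kyng et al., 2017). Step 4(c) is a nested version of Krasnosel'skii–Mann averaging, as used in the Lookahead optimizer (Zhang et al., 2019).

**Memory Lower Bounds.** Such bounds are known for regression (Sharan et al., 2019; OpenAI, 2026), convex optimization (Marsden et al., 2022), feasibility (Blanchard, 2024) and experts (Peng and Rubinstein, 2023). Our information bound for the hidden arm is in the spirit of Hadar et al. (2019). Our tree construction shares its nested time scales with Blanchard (2024) and Nisan (1992). Charging many independent directions to one unstorable matrix follows Marsden et al. (2022).

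## B Omitted Proofs for Section 3

Let $V_t$ be the value of $V$ after Step 1 of round $t$. Let $\mathbb E_t$ condition on everything before the draw of $x_t$. "With high probability" means with failure probability at most $(dKT)^{-10}$.

Until Appendix B.5 we use exact arithmetic. We analyze the run that never halts and that omits from Step 4(a) any constraint violated by $\theta_\star$. Appendix B.4 shows that it agrees with the actual run with high probability.

Let $\Gamma$ be a deterministic upper bound on $\lambda+\sum_t\mathrm{Tr}(V_{t-1}^{-1}H_t)$. For $\chi=0$ we may take $\Gamma=3\sqrt T$. For $\chi=1$, each term is at most $2\ln(\det V_t/\det V_{t-1})$, so we may take $\Gamma=O(d\iota)$.

### B.1 Stability of the Estimate

For a block $I$, let $(u_I^s,W_I^s)$ be its anchor. Let $(u_I',W_I')$ and $(u_I^e,W_I^e)$ be the values after Steps 4(a) and 4(c). Let $\pi_I$ be the squared $W_I'$-length of the move in Step 4(a), and put
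$$g_I=(1-\tau)\|u_I^e-u_I'\|^2_{W_I'}+\tau\|u_I^e-u_I^s\|^2_{W_I^s}.$$

**Lemma 1.** *At all times $W\succeq\lambda I$ and $V/2\preceq W\preceq V$. Moreover,*
$$\mathbb E\Big[\sum_t\|\hat\theta_t-\theta_\star\|^2_{H_t}+\sum_I(\pi_I+g_I)+\|u'_{[T]}-\theta_\star\|^2_{V_T}\Big]=O(\Gamma),$$
*where $[T]$ is the block of level $L$.*

*Proof.* We always have $W=\lambda I+\chi\sum_sa_sH_s$ for some weights $a_s$. Closing $I$ multiplies $a_s$ by $1-\tau$ for $s\in I$ and leaves the other weights unchanged. Hence $1\ge a_s\ge(1-\tau)^{L+1}\ge1/2$.

Let $\Phi=\|u-\theta_\star\|_W^2$, and let $\Delta_t$ be its change in Step 1. Put $e=\hat\theta_t-\theta_\star$. Since $\mathbb E_t[y_tx_t-H_t\hat\theta_t]=-H_te$ and $\mathbb E_t[y_t^2\mid x_t]\le2$, expanding the square with the updated $W$ gives
$$\mathbb E_t\Delta_t\le(\chi-2)\|e\|^2_{H_t}+\|H_te\|^2_{W^{-1}}+2\,\mathrm{Tr}(W^{-1}H_t)\le-\tfrac12\|e\|_{H_t}^2+4\,\mathrm{Tr}(V_t^{-1}H_t).$$

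Step 4(a) projects onto a convex set containing $\theta_\star$, so it lowers $\Phi$ by at least $\pi_I$. For Step 4(c), every $w$ satisfies
$$(1-\tau)\|w-u_I'\|_{W_I'}^2+\tau\|w-u_I^s\|^2_{W_I^s}=\|w-u_I^e\|^2_{W_I^e}+g_I.\tag{2}$$
Let $\Delta(I)$ be the change of $\Phi$ from the anchor of $I$ to the end of its closing. If $I$ has left and right halves $I_1,I_2$, then (2) with $w=\theta_\star$ gives
$$\Delta(I)\le(1-\tau)\big(\Delta(I_1)+\Delta(I_2)-\pi_I\big)-g_I.$$
For $I=\{t\}$ the same holds with $\Delta_t$ in place of $\Delta(I_1)+\Delta(I_2)$. Unrolling,
$$\Phi_{\rm final}+\tfrac12\sum_I(\pi_I+g_I)\le\lambda+(1-\tau)^{L+1}\sum_t\Delta_t .$$
Take expectations. For the last term in the lemma, (2) gives $\|u'_{[T]}-\theta_\star\|^2_{V_T}\le4(\Phi_{\rm final}+g_{[T]})$. ∎

### B.2 Accuracy of the Records

Lemmas 2 and 3 concern setting (a). Define
$$E_t=\eta V_t^{-1/2}H_tV_t^{-1/2},\qquad Q_t=(I-E_t)V_t^{-1/2}V_{t-1}^{1/2}.$$
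Since $\eta\le\lambda$, we have $0\preceq E_t\preceq I$. Steps 1 and 2 map the whitened residual $\tilde r=V^{-1/2}r$ to $Q_t\tilde r$. From $V_{t-1}\preceq V_t$ and $(I-E_t)^2\preceq I-E_t$,
$$Q_tQ_t^\top\preceq I-E_t,\qquad \|Q_t\tilde r\|^2\le\|\tilde r\|^2-\|v\|^2_{H_t}/\eta .\tag{3}$$
A new record has $\|\tilde r\|^2\le1\le\eta$, and a newly promoted one has $\|\tilde r\|^2=\eta$. Thus $p\le1$ in Step 4(b).

**Lemma 2.** *With high probability, $\theta_\star$ satisfies every constraint in Step 4(a).*

*Proof.* Level-$0$ constraints are trivial. Follow a record from its promotion to its next closing, and let $\zeta_t=\langle v,x_t\rangle/\eta$. Then $|\zeta_t|\le\sqrt{\eta/\lambda}\le1$, and (3) gives $\sum_t\mathbb E_t\zeta_t^2\le1$. By Step 2,
$$c-\langle r^0-r,\theta_\star\rangle=\eta\sum_t\big(\zeta_ty_t-\mathbb E_t[\zeta_ty_t]\big).$$
Subgaussianity and the bound $e^a\le1+a+a^2$ for $a\le3/2$ give
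$$\mathbb E_te^{\pm\zeta_ty_t}\le\mathbb E_t\exp\big(\pm\zeta_t\langle x_t,\theta_\star\rangle+\zeta_t^2/2\big)\le\exp\big(\pm\mathbb E_t[\zeta_ty_t]+3\,\mathbb E_t\zeta_t^2\big).$$
So the constraint fails with probability at most $2e^{3-\beta}$. Take a union bound over the at most $KT(L+1)$ choices of round, vector and level. ∎

### B.3 Spectral Bound for the Sample

**Lemma 3.** *Suppose a family of records is designated at creation, and the members created in round $t$ satisfy $\sum bb^\top\preceq BH_t$. With high probability, at all times its surviving members satisfy*
$$\sum rr^\top\preceq O(B/\eta+\eta\iota^2)\,V.$$

*Proof.* Give a level-$k$ record the weight $\omega_k=(1+\tau)^{L+1-k}\in[1,2]$, and let
$$Y=\frac{\tau}{2\eta}\Big(\sum\omega_k\tilde r\tilde r^\top-\frac{2B}{\eta}I\Big),$$
where the sum is over surviving members.

By (3), the new members of round $t$ add at most $(2B/\eta)E_t\preceq(2B/\eta)(I-Q_tQ_t^\top)$ to the sum. So Steps 1–3 replace $Y$ by a matrix that is at most $Q_tYQ_t^\top\preceq Q_tY_+Q_t^\top$, where $Y_+$ is the positive part. Since $Q_t$ is a contraction, $\mathrm{Tr}\,e^Y$ increases by at most $d$.

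Now consider sampling one record. Its contribution to $Y$ becomes a random matrix $Z$. With probability $p$, $Z$ is $a=\tau\omega_{k+1}/2\le\tau$ times the projector onto $\tilde r$, and otherwise $Z=0$. Since $\ln(1+p(e^a-1))\le pa(1+\tau)$,
$$\ln\mathbb Ee^Z\preceq\frac{\tau}{2\eta}\,\omega_k\tilde r\tilde r^\top ,$$
which is its previous contribution. For fixed symmetric $Y_0$, Lieb's theorem gives $\mathbb E\,\mathrm{Tr}\,e^{Y_0+Z}\le\mathrm{Tr}\,e^{Y_0+\ln\mathbb Ee^Z}$ (Tropp, 2012). So sampling does not increase $\mathrm{Tr}\,e^Y$ in expectation.

Therefore $\mathrm{Tr}\,e^Y+d(T-t)$ is a nonnegative supermartingale that starts below $d(T+1)$. By Ville's inequality, $\lambda_{\max}(Y)=O(\iota)$ throughout with high probability. ∎

### B.4 Proof of Theorem 1

**Bounding the memory.** Apply Lemma 3 to all records with $B=3K$, and take traces. Each newly promoted record has $\|\tilde r\|^2=\eta$, so one closing promotes $O(Kd/\eta^2+d\iota^2)$ records. Between rounds, each level holds the promotions of at most one closing. The cap on records is therefore respected with high probability. Together with Lemma 2 and the subgaussian tail of $y_t$, this shows that the analyzed and actual runs agree with high probability.

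Each record has $2d+1$ numbers. The other variables take $O(d^2\iota)$ numbers, or $O(d\iota)$ when $\chi=0$, since then $V=W=\lambda I$.

By (2) with $w=0$ and induction, $\|u\|_W^2\le\lambda+T$ between rounds. Also $\|r\|^2\le\eta(\lambda+T)$. So the exceptional events contribute $O(1)$ to all expectations below.

**Bounding the error.** Parts (b) and (c) follow from Lemma 1 and the first condition in (1).

For (a), *mark* the record created for $b_t^\star$ and its promotions. Associate a point $u^0$ with each marked record. It is $\hat\theta_t$ for a record created in round $t$, and $u_I'$ for a record promoted at the closing of $I$. Define
$$\mathcal E_k=\mathbb E\sum_{\text{marked, level }k}\langle r^0,\theta_\star-u^0\rangle^2 .$$
By Lemma 1, it suffices to bound $\mathcal E_0$. Apply Lemma 3 with $B=3D\le3\eta^2$. With high probability, the marked records promoted at any closing in round $t$ satisfy
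$$\sum r^0r^{0\top}\preceq\kappa V_t,\qquad\kappa=O(\eta\iota^2).\tag{4}$$
For a marked level-$k$ record processed at the closing of $I$, write
$$\langle r^0,\theta_\star-u^0\rangle=\langle r^0,u_I'-u^0\rangle+\langle r^0-r,\theta_\star-u_I'\rangle+\langle r,\theta_\star-u_I'\rangle .$$
We bound the expected sum of squares of each term.

*First term.* For $k=0$, we have $\|r^0\|\le1$ and $u^0=u_I^s$, so the square is $O(g_I/\tau)$. For $k\ge1$, the record was promoted by a half $I_1$ or $I_2$ of $I$. Since $u_{I_2}^s=u_{I_1}^e$,
$$u_I'-u_{I_2}'=(u_I'-u^e_{I_2})+(u^e_{I_2}-u'_{I_2}),$$
$$u_I'-u_{I_1}'=(u_I'-u^e_{I_2})+(u^e_{I_2}-u^s_{I_2})+(u^e_{I_1}-u'_{I_1}).$$
Each bracket appears in $\pi_I$, $g_{I_1}$ or $g_{I_2}$, measured by a matrix that dominates half the value of $V$ at promotion. By (4), the records of $I$ contribute $O(\kappa/\tau)(\pi_I+g_{I_1}+g_{I_2})$. By Lemma 1, the total for level $k$ is $O(\eta\iota^3\Gamma)$.

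*Second term.* It vanishes for $k=0$. Otherwise it is at most $2\beta\eta$ in absolute value, because $\theta_\star$ and $u_I'$ both satisfy the record's constraint. By (3), $\|\tilde r\|^2$ does not increase between closings, and sampling preserves it in expectation. So the expected number of marked level-$k$ records is at most
$$\eta^{-1}\,\mathbb E\sum_t\|b_t^\star\|^2_{V_t^{-1}}\le3\Gamma/\eta ,$$
by the last condition in (1). The total is $O(\eta\iota^2\Gamma)$.

*Third term.* By the rescaling in Step 4(b), the total is exactly $\mathcal E_{k+1}$.

Minkowski's inequality now gives $\sqrt{\mathcal E_k}\le\sqrt{\mathcal E_{k+1}}+O(\sqrt{\eta\iota^3\Gamma})$. By (4) and Lemma 1, $\mathcal E_{L+1}=O(\kappa\Gamma)$. Summing over levels yields $\mathcal E_0=O(\eta\iota^5\Gamma)=\tilde O(\eta d)$. ∎

### B.5 Finite Precision

All stored numbers are $(dKT)^{O(1)}$ in absolute value, by the bounds above and $|c|\le\beta\eta T$. After each round, round them to multiples of $\epsilon$, keeping matrices symmetric. Cap $p$ at $1$.

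Because $V,W\succeq I$, one rounding changes each of $u$, $V$, $W$, $\Phi$, $\tilde r$, $Y$ and $c-\langle r^0-r,\theta_\star\rangle$ by at most $\epsilon'=(dKT)^{O(1)}\epsilon$. The proofs track these quantities through one-step inequalities that do not amplify errors. They therefore acquire additive errors $(dKT)^{O(1)}\epsilon$, and $\mathrm{Tr}\,e^Y$ acquires a factor at most $e^{T\epsilon'}$. Taking $\epsilon=(dKT)^{-C'}$ with $C'$ large changes only constants, and each number then needs $O(\iota)$ bits.

## C Omitted Proofs for Section 4

**Proof of Theorem 2.** The played distribution has $H_t\succeq\sum_xq(x)b(x)b(x)^\top$. The three components of $q$ thus give the three conditions in (1).

Let $x^\star$ be the optimal arm, $b_t^\star=b(x^\star)$, $e=\theta_\star-\hat\theta_t$, and $\hat\Delta(x)=\langle\hat x-x,\hat\theta_t\rangle$. Then
$$\langle x^\star-x_t,\theta_\star\rangle=\big(\langle x^\star,e\rangle-\hat\Delta(x^\star)\big)+\hat\Delta(x_t)-\langle x_t,e\rangle .$$
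By the AM–GM inequality,
$$\langle x^\star,e\rangle\le\frac{w(x^\star)}\alpha+\frac\alpha4\langle b_t^\star,e\rangle^2,\qquad \mathbb E_t|\langle x_t,e\rangle|\le\frac1\alpha+\frac\alpha4\|e\|^2_{H_t}.$$
Also $w(x^\star)/\alpha=1/\alpha+\hat\Delta(x^\star)$ and $\mathbb E_t\hat\Delta(x_t)\le1/\alpha$. Hence
$$\mathbb E\,\mathrm{Regret}_T\le3T/\alpha+\alpha\,\mathrm{Err}/4 .$$
The bounds of Theorem 1 do not depend on $\alpha$, so we may optimize over it. ∎

## D Omitted Proofs for Section 5

Fix a learner and let the noise be standard Gaussian. All $o(1)$ terms are as $d\to\infty$, uniformly over learners. We draw $\theta_\star$ at random, which suffices for a worst-case bound.

We use hypercontractivity (O'Donnell, 2014). Let $\mathsf T_\gamma f(\xi)$ be the mean of $f$ after flipping each coordinate of $\xi\in\{\pm1\}^n$ independently with probability $(1-\gamma)/2$. For $r\ge1$, with norms under the uniform measure,
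$$\|\mathsf T_\gamma f\|_r\le\|f\|_{1+\gamma^2(r-1)}.\tag{5}$$

### D.1 Hiding One Arm

Let $z\sim\mathcal N(0,I_n)$ be a *secret*, with $n\le d$ and $n=\Theta(d)$. Let $F$ be a *view*: a random variable that includes the learner's current state, with $\mathsf I(z;F)<\infty$. Suppose that for each unit $x\in\mathbb R^n$, the adversary can offer an arm, determined by $x$ and $F$, with mean reward $\sigma\langle x,z\rangle$. For an integer $\nu\ge1$ and a large constant $C_1$, set
$$n_1=\lfloor n/\iota\rfloor,\qquad\Lambda=\frac1{\gamma^2n\iota^2},\qquad\sigma^2=\frac{\Lambda}{2C_1\nu}.$$
A *phase* lasts $\nu n_1$ rounds and proceeds as follows.

1. Let $\mu_j$ be the median of $z_j$ given $(F,z_1,\dots,z_{j-1})$. Let $\xi\in\{\pm1\}^n$ have coordinates $\mathrm{sign}(z_j-\mu_j)$.
2. Draw $i^\star$ uniformly from $\{1,\dots,K\}$. Obtain $\xi_{i^\star}$ from $\xi$ by flipping each coordinate with probability $(1-\gamma)/2$. Draw every other $\xi_i$ uniformly and independently. Write $X=(\xi_1,\dots,\xi_K)$.
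3. Call $X$ *regular* if $\sum_{i\in\mathcal A}\xi_i\xi_i^\top\preceq C_1nI$ whenever $|\mathcal A|\le n_1$. If $X$ is regular, offer the arms for $\xi_i/\sqrt n$ in each round, withdrawing an arm once it has been played $\nu$ times. Otherwise offer only $0$.

The vector $\xi$ is uniform and independent of $F$. Hence $X$ is uniform and independent of $(F,i^\star)$.

An $n_1\times n$ random sign matrix has norm $O(\sqrt n)$ except with probability $2e^{-2n}$ (Vershynin, 2018, Theorem 4.4.5). Since $K^{n_1}\le e^n$, $X$ is regular except with probability $2e^{-n}$.

Let $M'$ be the learner's state after the phase.

**Lemma 4 (Simulation).** *Let $\tilde z=\sqrt\Lambda z+\mathcal N(0,I_n)$, with independent noise. Without changing the law of the phase, its actions, rewards and $M'$ can be generated as functions of $(F,X,\tilde z,\omega)$, where $\omega$ is independent randomness.*

*Proof.* Let $X$ be regular, and let $v_t=\sigma\xi_{i_t}/\sqrt n$, where $i_t$ is the arm played. The play counts divided by $\nu$ lie in $[0,1]$ and sum to at most $n_1$. They thus form a convex combination of indicators of sets of size at most $n_1$. Hence $\sum_tv_tv_t^\top\preceq(\Lambda/2)I$ always.

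Maintain a matrix $\Sigma$ and a statistic $s$ whose law, given $z$, $X$ and the history, is $\mathcal N(\Sigma z,\Sigma)$. Initially $\Sigma=\Lambda I$ and $s=\sqrt\Lambda\tilde z$. For a query $v$, put $\Sigma'=\Sigma-vv^\top$. Consider independent $y\sim\mathcal N(\langle v,z\rangle,1)$ and $s'\sim\mathcal N(\Sigma'z,\Sigma')$. The sum $yv+s'$ has the law of $s$ and is sufficient for $z$. So we can sample $(y,s')$ given $yv+s'=s$ without knowing $z$. Output $y$ and continue with $(\Sigma',s')$. ∎

Let $\mathbb P_0$ be the law obtained by drawing $X$ and $i^\star$ uniformly, independently of each other and of everything else, and applying the same functions.

**Lemma 5 (Change of Measure).** *If $\psi\in[0,B]$ is a function of $(F,X,\tilde z,\omega,i^\star)$, then*
$$\mathbb E\psi\le e^7\,\mathbb E_0\psi+2e^{-\iota}B .$$

*Proof.* Let $f$ be the density of $\xi$ given $(F,\tilde z)$, relative to the uniform measure. On the listed variables, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is $\mathcal L=\mathsf T_\gamma f(\xi_{i^\star})$.

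Let $z'$ be a conditionally independent copy of $z$ given $F$. By Bayes' rule, $f(\xi)$ is the ratio of the densities of $\tilde z$ given $(F,\xi)$ and given $F$. Joint convexity of $(a,b)\mapsto a^\iota b^{1-\iota}$, followed by Cauchy–Schwarz, gives
$$\mathbb E\|f\|_\iota^\iota\le\mathbb E\,e^{\iota(\iota-1)\Lambda\|z-z'\|^2/2}\le\mathbb E\,e^{2\iota^2\Lambda\|z\|^2}=(1-4\iota^2\Lambda)^{-n/2}\le e^{4/\gamma^2}.$$
The last step uses $\iota^2\Lambda=1/(\gamma^2n)=o(1)$. So $\|f\|_\iota^\iota\le e^{4/\gamma^2+\iota}$, except with probability $e^{-\iota}$.

On this event, put $q=1+\gamma^2(\iota-1)\ge\max\{1,\gamma^2\iota\}$. Jensen's inequality under the density $f$ gives $\|f\|_q^q\le(\|f\|_\iota^\iota)^{\gamma^2}\le e^{4+\gamma^2\iota}$, so $\|f\|_q\le e^5$. By (5), $\|\mathsf T_\gamma f\|_\iota\le e^5$. Therefore
$$\mathbb P(\mathcal L>e^7\mid F,\tilde z)\le e^{5\iota-7(\iota-1)}\le e^{-\iota}.$$
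Split $\mathbb E\psi$ according to whether $\mathcal L\le e^7$. ∎

**Lemma 6 (One Phase).**

*(a) Each round has expected regret at least $\frac12\gamma\sigma\sqrt n\,\big(e^{-\mathsf I(z;F)/n}-o(1)\big)$.*

*(b) $\mathsf I(z;M'\mid F)=O(\gamma^{-2})$.*

*Proof.* (a) The Laplace law maximizes entropy for a given mean absolute value, so $h(z_j\mid F,z_{<j})\le\ln(2e\,\mathbb E|z_j-\mu_j|)$. The chain rule and AM–GM give
$$\mathbb E\langle\xi_{i^\star},z\rangle=\gamma\sum_j\mathbb E|z_j-\mu_j|\ge\frac{\gamma n}{2e}e^{h(z\mid F)/n}\ge\frac{\gamma n}2e^{-\mathsf I(z;F)/n}.$$
Since $\gamma\ge d^{-1/4}$, we also have
$$\mathbb E\langle\xi_{i^\star},z\rangle^2\le\gamma^2n^2+n=O(\gamma^2n^2),\qquad\mathbb E\max_{i\ne i^\star}|\langle\xi_i,z\rangle|\le\sqrt{2n\ln 2K}=o(\gamma n).$$

Fix a round. Let $\mathcal U$ be the event that $X$ is irregular, or that arm $i^\star$ has been withdrawn or is played in this round. At most $n_1$ arms are withdrawn, so $\mathbb P_0(\mathcal U)\le(n_1+1)/K+2e^{-n}=o(1)$. By Lemma 5, $\mathbb P(\mathcal U)=o(1)$.

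Regret is nonnegative, and outside $\mathcal U$ it is at least
$$\frac\sigma{\sqrt n}\Big(\langle\xi_{i^\star},z\rangle-\max_{i\ne i^\star}|\langle\xi_i,z\rangle|\Big).$$
Cauchy–Schwarz on $\mathcal U$ completes (a).

(b) Under $\mathbb P_0$ and given $(F,\tilde z,\omega,i^\star)$, define
$$\psi=\mathrm{KL}\big(\mathrm{law}(M'\mid\xi_{i^\star})\,\big\|\,\mathrm{law}(M')\big)\in[0,n].$$
The $\xi_i$ are independent under $\mathbb P_0$, so their mutual informations with $M'$ sum to at most $S$. Thus $\mathbb E_0\psi\le\min\{S/K,n\}$, and Lemma 5 gives
$$\mathbb E\psi\le e^7\min\{S/K,n\}+2ne^{-\iota}=O(\gamma^{-4}).\tag{6}$$

Now work under $\mathbb P$, and condition all informations on $(F,\omega,i^\star)$. The law of $M'$ given $(\tilde z,\xi_{i^\star})$ is the same as under $\mathbb P_0$. Hence $\mathsf I(\xi_{i^\star};M'\mid\tilde z)\le\mathbb E\psi$.

By (5), $\mathbb E[f(\xi_{i^\star})g(\xi)]\le\|f\|_{1+\gamma^2}\|g\|_2$ for all $f,g$. Let $\Pi=(\tilde z,M')$. Apply the Donsker–Varadhan inequality to $\ln f+\ln g$, where $f^{1+\gamma^2}$ and $g^2$ are the densities of $\xi_{i^\star}$ and $\xi$ given $\Pi$. This yields
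$$\frac{\mathsf I(\xi_{i^\star};\Pi)}{1+\gamma^2}+\frac{\mathsf I(\xi;\Pi)}2\le\mathsf I(\xi_{i^\star},\xi;\Pi).$$
Rearranging,
$$\mathsf I(\xi;\Pi)\le2\,\mathsf I(\xi;\Pi\mid\xi_{i^\star})+2\gamma^2\,\mathsf I(\xi_{i^\star};\Pi)\le2\,\mathsf I(\xi;\tilde z)+2\gamma^2\,\mathbb E\psi .$$
The last step uses two independences: $M'$ is independent of $\xi$ given $(\tilde z,\xi_{i^\star})$, and $\tilde z$ is independent of $\xi_{i^\star}$ given $\xi$.

Finally, $M'$ is independent of $z$ given $(\xi,\tilde z)$, and $\mathsf I(\xi;\tilde z)\le\mathsf I(z;\tilde z)\le\Lambda n/2$. So
$$\mathsf I(z;\Pi)\le\mathsf I(z;\tilde z)+\mathsf I(\xi;\Pi)\le\tfrac32\Lambda n+2\gamma^2\,\mathbb E\psi=O(\gamma^{-2}).$$
Since $(\omega,i^\star)$ is independent of $(z,F)$, this also bounds $\mathsf I(z;M'\mid F)$. ∎

**Lemma 7 (Many Phases).** *Let $T_1\ge d^2$, and let $F$ consist of the learner's state and side information that determines the map from $x$ to arms. With $\sigma^2=\Theta(n/(T_1\iota^4))$, the adversary can force expected regret at least*
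$$\rho\,\big(e^{-\mathsf I(z;F)/n}-o(1)\big)$$
*in $T_1$ rounds, where $\rho=\Theta(\gamma n\sqrt{T_1}/\iota^2)$ does not depend on $F$.*

*Proof.* Run $J=\lceil\gamma^2n/\iota\rceil$ phases with $\nu=\lfloor T_1/(Jn_1)\rfloor\ge1$, which gives the stated $\sigma$. These cover at least $T_1/2$ rounds. Offer only $0$ in the rest.

In each phase, let the view be the side information and the current state. By Lemma 6(b), its information about $z$ grows by $O(J\gamma^{-2})=o(n)$ in total. Sum Lemma 6(a) over the rounds. ∎

### D.2 Renewing the Secret

Against subquadratic memory, one secret can be stretched into many. The key fact is that a forgotten Gaussian matrix turns a low-dimensional secret into a higher-dimensional one.

**Lemma 8.** *Let $m\le n$ with $m$ even. Let $G\in\mathbb R^{n\times m}$ be standard Gaussian, and let $v$ be an independent uniform unit vector in $\mathbb R^m$. For any random variable $F$,*
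$$\mathsf I(Gv;F)=O\Big(n+\frac{\mathsf I(G;F)}m+\frac nm\,\mathsf I(v;G,F)\Big).$$

*Proof.* Assume the right side is finite. Put $k=m/2$ and $\Delta=\mathsf I(v;G,F)$. Let $E$ have as columns $k$ copies of $v$ that are conditionally independent given $(G,F)$. Then $\mathsf I(G;F,E)\le\mathsf I(G;F)+k\Delta$.

Write $E=UR$, where $U$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Extend $U$ to an orthogonal matrix $[U,U']$. Since $\mathbb E\|GU'\|_F^2\le2nk$, we have $h(GU'\mid F,E)\le\frac{nk}2\ln(4\pi e)$. Subadditivity of entropy gives
$$h(GU\mid F,E)\ge h(G\mid F,E)-h(GU'\mid F,E)\ge\tfrac{nk}2\ln(\pi e)-\mathsf I(G;F)-k\Delta .$$

The entry $R_{ii}$ is the distance from the $i$-th copy to the span of the earlier ones. For a uniform vector, the squared distance dominates a $\mathrm{Beta}(k/2,k/2)$ variable. Its $(-k/4)$-th moment is therefore at most $\mathrm B(k/4,k/2)/\mathrm B(k/2,k/2)=e^{O(k)}$. Given $(G,F)$ and the earlier copies, the $i$-th copy has expected relative entropy $\Delta$ from uniform. Donsker–Varadhan thus gives $\mathbb E\ln(1/R_{ii})\le2\Delta/k+O(1)$.

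Finally,
$$k\,h(Gv\mid F)\ge h(GE\mid F,E)=h(GU\mid F,E)+n\sum_i\mathbb E\ln R_{ii}.$$
Divide by $k$ and use $h(Gv)=\frac n2\ln(2\pi e)$. ∎

**The tree.** Consider an $N$-ary tree of depth $P$, visited in depth-first order. Each node has a standard Gaussian secret, whose dimension halves from parent to child. Split the secret of an internal node as
$$z=(a,b_1,\dots,b_N),\qquad a\in\mathbb R^n,\quad b_j\in\mathbb R^m,\quad m=n/N .$$
Draw fresh standard Gaussian matrices $G_1,\dots,G_N\in\mathbb R^{n\times m}$, and put $v_j=b_j/\|b_j\|$. Child $j$ receives the secret $z^{(j)}=G_jv_j$. Its *label* consists of all norms $\|b_i\|$, the matrices $G_{j+1},\dots,G_N$, and the vector
$$o_j=a+N^{-1/2}\sum_{i\ge j}z^{(i)}.$$
The label omits $G_j$. It nevertheless expresses the child's secret as an affine function of the parent's:
$$N^{-1/2}z^{(j)}=o_j-a-\sum_{i>j}\frac{G_ib_i}{\sqrt N\|b_i\|}.\tag{7}$$

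The view of a node consists of the labels on its path from the root and the learner's state when its visit begins. At each leaf the adversary runs Lemma 7, with those labels as side information.

**Lemma 9 (Renewal).** *Let $F$ be the view of an internal node and $F_j$ the view of its child $j$. If $S\le nm$, then*
$$\frac1N\sum_j\mathsf I(z^{(j)};F_j)=O\big(n+\mathsf I(z;F)\big).$$

*Proof.* Write $b=(b_i)_i$ and $G=(G_i)_i$. Let $M_j$ be the state when child $j$ begins, and let
$$Y_j=\big(F,\ (\|b_i\|)_i,\ (G_i)_{i\ne j},\ o_1,\ v_1,\dots,v_{j-1}\big).$$
Then $F_j$ is a function of $(Y_j,M_j)$. The labels and secrets of all earlier children are functions of $(Y_j,G_j)$. Hence $M_j$ is a function of $(Y_j,G_j)$ and independent randomness.

Since $o_1\sim\mathcal N(0,2I_n)$ and $G$ is independent of $(z,F)$,
$$h(o_1)-h(o_1\mid F,b,G)=h(o_1)-h(a\mid F,b)\le n+\mathsf I(a;F\mid b).\tag{8}$$
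By (8),
$$\mathsf I(G_j;Y_j,M_j)\le S+\mathsf I\big(G_j;o_1\mid F,b,(G_i)_{i\ne j}\big)\le S+n+\mathsf I(z;F).$$
The $v_j$ are independent of each other and of the norms. The chain rule and (8) therefore give
$$\sum_j\mathsf I(v_j;G_j,Y_j,M_j)\le\mathsf I(b;F,G,o_1)\le\mathsf I(b;F)+n+\mathsf I(a;F\mid b)=n+\mathsf I(z;F).$$
Apply Lemma 8 to $G_j$, $v_j$ and $(Y_j,M_j)$, and average over $j$, using $n/m=N$. ∎

### D.3 Proof of Theorem 3

For the first bound take $P=0$ and $N=1$. For the second take
$$P=\lceil A/\delta\rceil,\qquad N=\big\lfloor(T/d^2)^{1/(2P)}\big\rfloor .$$
In the second case, $N\le d^{\delta/2}$ and $N^P\ge2^{-P}\sqrt T/d$. In both cases $N^{2P}\le T/d^2$.

Let the dimension of the root secret be the largest multiple of $2^{P+1}N$ below $d$. All secrets then have dimension $\Theta(d)$. In the second case, $S\le d^{2-\delta}\le nm$ at every internal node. Give each leaf $T_1=\lfloor T/N^P\rfloor\ge d^2$ rounds, and set
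$$\theta_\star=\big(z_{\rm root}/(3\sqrt d),\ 1/3,\ 0,\dots,0\big).$$

**Realizing the arms.** By (7), each leaf satisfies $N^{-P/2}z_{\rm leaf}=Qz_{\rm root}+o$, where $Q$ and $o$ are determined by its labels. For a unit vector $x$, the arm
$$3\sigma\sqrt{dN^P}\,\big(Q^\top x,\ \langle o,x\rangle/\sqrt d,\ 0,\dots,0\big)$$
has mean reward $\sigma\langle x,z_{\rm leaf}\rangle$, as required.

Except with probability $\exp(-d^{\Omega(1)})$, Gaussian concentration gives $\|z_{\rm root}\|\le2\sqrt d$ and, at every internal node,
$$\|b_i\|\ge\sqrt m/2,\qquad\|[G_1,\dots,G_N]\|_{\rm op}\le3\sqrt n,\qquad\|o_j\|\le2\sqrt n .$$
On this event $\|\theta_\star\|\le1$, and the linear part of (7) has norm at most $7$. Hence $\|Q\|_{\rm op}\le7^P$ and $\|o\|\le7^P\sqrt d$. Since $\sigma^2dN^P=O(\iota^{-4})$, all arms lie in the unit ball.

If $\|\theta_\star\|>1$ we replace it by $0$, and if an arm would leave the ball the adversary offers only $0$ from then on. In the unmodified game, a round costs at most $2\sigma\|z_{\rm leaf}\|$. By Cauchy–Schwarz, these changes lower the expected regret by at most $o(1)$.

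**Summing the regret.** The root's view is independent of its secret. Applying Lemma 9 at each of the $P=O(1)$ levels shows that $\mathsf I(z_{\rm leaf};F_{\rm leaf})$ is $O(d)$ on average over the leaves. By Lemma 7 and Jensen's inequality, the total expected regret is
$$\Omega\big(N^P\gamma d\sqrt{T_1}/\iota^2\big)=\Omega\big(\gamma d\sqrt{TN^P}/\iota^2\big).$$
The two choices of $(P,N)$ give the two bounds. ∎

### D.4 Proof of Theorem 4

Here $\gamma=1$. Use the construction with $P=0$, modified as follows. After phase $j$, the adversary puts $\Sigma=\Lambda I-\sum_tv_tv_t^\top$, summing over that phase, draws $s'\sim\mathcal N(\Sigma z,\Sigma)$, and sets
$$\tilde z_j=\Lambda^{-1/2}\Big(\sum_ty_tv_t+s'\Big).$$
This reproduces the joint law in Lemma 4. In phase $j$, the adversary computes medians with $(\tilde z_1,\dots,\tilde z_{j-1})$ in place of $F$. It thus never reads the learner's state.

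Let $\mathcal G_j$ be the game in which the phases before $j$ use an independent uniform $X$. The real game is $\mathcal G_1$. In $\mathcal G_j$, the state $M$ at the start of phase $j$ is independent of $z$ given $\tilde z_{<j}$. Phase $j$ of $\mathcal G_j$ is therefore exactly a phase of Appendix D.1 with $F=(\tilde z_{<j},M)$, and $\mathsf I(z;F)\le J\Lambda n/2=o(n)$. By Lemma 6(a), each of its rounds has expected regret $\Omega(\sigma\sqrt n)$.

Compare $\mathcal G_j$ with $\mathcal G_{j+1}$. By convexity, the relative entropy between their laws of $(z,\tilde z_{\le j},M')$ is at most $\mathbb E\psi$. By (6) and $S\le K/d^2$, this is $O(d^{-2})$. These variables determine the law of all later phases.

By Pinsker's inequality and the triangle inequality, the laws of phase $j$ in $\mathcal G_1$ and $\mathcal G_j$ differ by $O(J/d)=o(1)$ in total variation. A round's regret has second moment at most $4\sigma^2n$ in both games. Its expectation in the real game is therefore still $\Omega(\sigma\sqrt n)$.

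Summing over rounds gives $\Omega(d\sqrt T/\iota^2)$. The norm constraints are handled as in Appendix D.3. ∎

### D.5 Proof of Theorem 5

The lower bounds are Theorem 3, with $\gamma=1$ in the second case. The second upper bound is Theorem 2(c).

For the first upper bound, let $\eta^2=\max\{d,\,Kd^2\iota^C/S\}$. If $\eta\le d$, Theorem 2(a) uses at most $S$ bits when $C$ is large enough, and its regret is $\tilde O(\sqrt{\eta dT})=\tilde O(\gamma d\sqrt T)$. If $\eta>d$, then $\gamma\ge\iota^{-C/4}$, and Theorem 2(b) gives the same bound. ∎
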